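\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newcommand\D{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\G{\mathcal{G}}
\newcommand\Reg{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\KL{\mathrm{KL}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\Rp{R_{\mathrm{pure}}}
\newcommand\Ra{R_{\mathrm{apx}}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\title{Hiding Many Losses in Projection-Free Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many loss functions a bandit convex optimization algorithm can hide at once. The usual way to protect a group of $k$ losses is to divide the privacy budget $\eps$ by $k$. We show that under $(\eps,\delta)$-privacy the group enters the main privacy term of the regret only through $\sqrt k/\eps$, even for worst-case losses in unknown rounds. Under $(\eps,0)$-privacy it enters through $\sqrt{kr}/\eps$, where $r$ is the number of time intervals that the group occupies. Our algorithms are projection-free. They are minimax optimal up to logarithmic factors for all $k$, $r$ and $\eps\le1$ whenever the horizon $T$ and dimension $n$ satisfy $T\le n^3$. In particular, the non-private rate $\sqrt n\,T^{3/4}$ allows hiding about $\eps^2T^{1/2}$ arbitrary losses with approximate privacy, but only about $\eps T^{1/4}$ with pure privacy.
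\end{abstract}

\section{Introduction}
A private online learner is normally required to hide one round of its input. A person who uses a recommender system, however, takes part in many rounds, often in a few sessions, and the learner may not know which rounds those are. The standard remedy is group privacy: an algorithm that hides one loss with budget $\eps/k$ hides any $k$ losses with budget $\eps$. For sums of exact gradients this accounting is tight, since $k$ copies of a loss move the sum $k$ times as far as one copy.

Bandit algorithms do not add up exact gradients. The private projection-free algorithm of Ene, Nguy\~{\^e}n and Vladu~\cite{ENV} adds up loss values multiplied by random directions, in batches of $\sqrt T$ rounds. Their $(\eps,\delta)$ analysis uses cancellation among these directions to bound the norm of a whole batch, although only one loss has to be hidden.\footnote{As written, their Lemma 5.4 applies their Lemma 5.3 with a bound on each coefficient in place of a bound on the Euclidean norm of the coefficients. Their guarantee for one loss is unaffected, since one loss changes one summand. We do not rely on these lemmas.} They also remark that pure privacy seems harder, because the rare event in which cancellation fails cannot be ignored.

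This suggests a question. \emph{How many losses can a bandit learner hide without increasing its regret, and does the answer depend on whether rare events may be ignored?}

\medskip
{\bf Our Contributions.}
We answer this question in high dimension. A \emph{$(k,r)$-group} is a set of at most $k$ rounds that is a union of at most $r$ intervals. Thus $r=1$ describes one session, and $r=k$ describes an arbitrary set of $k$ rounds. Privacy is required for all such groups (Definition~\ref{def:dp}). Let
\begin{align*}
\Rp&=\min\Big\{T,\ \sqrt n\,T^{3/4}+\sqrt n\,T^{2/3}\Big(\frac{\sqrt{kr}}{\eps}\Big)^{1/3}+n^{1/2}\sqrt{\frac{kT}{\eps}}\Big\},\\
\Ra&=\min\Big\{T,\ \sqrt n\,T^{3/4}+\sqrt n\,T^{2/3}\Big(\frac{\sqrt{k}}{\eps}\Big)^{1/3}+n^{1/4}\sqrt{\frac{kT}{\eps}}\Big\}.
\end{align*}

\begin{thm}\label{thm:upper}
Let $T\ge2$, $1\le r\le k\le T$ and $0<\eps\le1$. Let $\D\subseteq\R^n$ be a convex domain of diameter $D$ with a linear optimization oracle, and let the losses be convex and $L$-Lipschitz. Algorithm~\ref{alg} makes at most $T/n^2$ oracle calls in total, and can be run in either of two ways:
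\begin{itemize}
\item it is $(\eps,0)$-private for $(k,r)$-groups, with expected regret $O(LD\,\Rp\log^{1/4}T)$;
\item for a given $\delta\in(0,1)$, it is $(\eps,\delta)$-private for $(k,r)$-groups, with expected regret $O(LD\,\Ra\log^{1/3}(4/\delta))$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:lower}
With the same parameters, let $\D$ be a Euclidean ball and let $T\le n^3$. Every algorithm that is $(\eps,0)$-private for $(k,r)$-groups has worst-case expected regret $\Omega(LD\,\Rp)$. Every algorithm that is $(\eps,\delta)$-private for $(k,r)$-groups, with $\delta\le T^{-2}$, has worst-case expected regret $\Omega(LD\,\Ra)$. These bounds hold with unrestricted access to $\D$.
\end{thm}

Take $n^{2+\Omega(1)}\le T\le n^3$ and $\delta=T^{-2}$. Up to logarithmic factors, the non-private regret $\sqrt n\,T^{3/4}$ is then attainable exactly in the following ranges.
\begin{center}
\begin{tabular}{l|ccc}
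 & one session & $r$ sessions & arbitrary rounds\\\hline
$(\eps,\delta)$-privacy & $k\le\eps^2\sqrt T$ & $k\le\eps^2\sqrt T$ & $k\le\eps^2\sqrt T$\\
$(\eps,0)$-privacy & $k\le\eps^2\sqrt T$ & $k\le\eps^2\sqrt T/r$ & $k\le\eps T^{1/4}$
\end{tabular}
\end{center}
For constant $\eps$, a group as large as one batch of~\cite{ENV} can therefore be hidden for free, and no larger group can. If the group is one session, this holds even with $\delta=0$. If it is scattered, rare events matter a great deal. For $\eps=1$, $T=n^3$ and $k=r=\sqrt T$, approximate privacy allows regret $\widetilde O(T^{11/12})$, while pure privacy forces regret $\Omega(T)$.

The best bounds we can extract from earlier work depend on $k/\eps$. The $(\eps,\delta)$ bound of~\cite{ENV} becomes $\widetilde O(\sqrt n\,T^{3/4}k/\eps)$. Adding noise to loss values~\cite{Zheng} and repeating each action $k/\eps$ times~\cite{ART} improves this to $\widetilde O(\sqrt n\,T^{3/4}(k/\eps)^{1/4})$. Neither bound hides a group of polynomial size for free. We know of no earlier lower bound for group privacy in this problem.

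\medskip
{\bf Our Techniques.}
Changing a loss changes its one-point gradient estimate by a long vector with a short mean. Since the exploration is independent of the losses, $k$ such changes add up like a martingale. For $(\eps,\delta)$-privacy we need this only for one fixed pair of inputs, so the algorithm never has to locate the group. For pure privacy we enforce cancellation by clipping blocks of $k/r$ consecutive rounds. We also keep the direction fixed for many rounds and randomize only its sign, so that scalar noise suffices.

The lower bound splits time into $\Theta(\alpha^{-2})$ phases, where $\alpha$ is the average regret. In each phase the learner must estimate a new column of a hidden matrix from a signal of strength $\alpha$. Integration by parts reduces this task to the question of how much the actions reveal about noise placed in the losses. For approximate privacy we bound this by a fingerprinting argument. For pure privacy a transportation inequality gives a bound that is stronger by a factor $\sqrt r$.

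\medskip
{\bf Other Related Work.}
Private bandit convex optimization goes back to Smith and Thakurta~\cite{ST}. Our outer loop follows the batched conditional gradient methods of~\cite{GK,ENV}. Scalar noise along a public direction is used in private zeroth-order optimization~\cite{Tang}, and our second moment bound for such directions follows Shamir~\cite{Shamir}. Wang and Tang~\cite{WT} use the randomness of zeroth-order estimators as a source of privacy in distributed optimization.

The case $r=1$ is the $w$-event privacy of~\cite{Kellaris}. Square-root gains from clipping a user's data at its concentration radius are known in user-level learning~\cite{Levy}, where users are identified and their data are independent samples. Here the losses are arbitrary and all the randomness is the learner's. Random subsampling can also improve on generic group privacy~\cite{Ganesh}.

Without privacy, Rajaraman and Han~\cite{RH} proved that $\sqrt n\,T^{3/4}$ is optimal for $n^2\lesssim T\lesssim n^{10/3}$, with Gaussian observation noise; see also~\cite{HZ}. We borrow from them the idea of a tube around the graph of a hidden linear map. Our sequence of phases is what produces the privacy terms. The analysis also builds on the van Trees inequality~\cite{GL}, fingerprinting and score attacks~\cite{BUV,CWZ}, and packing arguments~\cite{HT}. For long horizons, regret $\widetilde O(n^{3/2}\sqrt T)$ is achievable without privacy~\cite{BJLR,HZ}, but this bound is trivial when $T\le n^3$.

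\section{Preliminaries}
{\bf Bandit Convex Optimization.}
A sequence of losses $F=(f_1,\dots,f_T)$ is fixed in advance. In round $t$ the algorithm plays $x_t$ and observes only $f_t(x_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\D}\sum_{t=1}^Tf_t(x).
\]
The domain $\D$ is compact and convex. A linear optimization oracle returns a minimizer over $\D$ of a given linear function.

\medskip
{\bf Parameters and Assumptions.}
Vector norms are Euclidean, and $\mathbb B$ and $\mathbb S$ are the unit ball and sphere. As in~\cite{ENV}, a loss is \emph{admissible} if it is convex and $L$-Lipschitz on $\R^n$ and vanishes somewhere in $\D$, and actions may leave $\D$ slightly. We allow any action in $\D+D\mathbb B$, so observed values are at most $2LD$ in absolute value. The lower bound holds with this freedom. If $\D$ contains a ball of radius $\rho$, running our algorithm on a shrunken copy of $\D$ keeps all actions in $\D$ and multiplies the regret bound by $O(D/\rho)$. On a ball the two conventions therefore give the same rates. By scaling, we take $L=D=1$ in Sections~\ref{sec:alg}--\ref{sec:priv}.

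\medskip
{\bf Differential Privacy.}
\begin{definition}\label{def:dp}
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-private for $(k,r)$-groups} if
\[
\Pr[\mathcal A(F)\in E]\le e^\eps\Pr[\mathcal A(F')\in E]+\delta
\]
for all measurable sets $E$ of action sequences and all admissible $F,F'$ that agree outside some $(k,r)$-group.
\end{definition}

{\bf Smoothing.}
\begin{lem}[\cite{FKM}]\label{lem:smooth}
If $f$ is convex and $1$-Lipschitz, then so is $\hat f(x)=\E_{w\sim\mathbb B}f(x+\alpha w)$. Moreover, $|\hat f-f|\le\alpha$ and $\nabla\hat f(x)=\frac n\alpha\E_{u\sim\mathbb S}[f(x+\alpha u)u]$.
\end{lem}

{\bf Concentration.}
We use four standard facts. The second is from~\cite{Pinelis}; for the others see~\cite{BLM}.
\begin{enumerate}
\item[(F1)] A $1$-Lipschitz function $h$ with mean zero on $\mathbb S$ satisfies $\Pr[|h|>s]\le2e^{-\Omega(ns^2)}$. Hence $\E h^2=O(1/n)$.
\item[(F2)] A sum of $k$ martingale differences in Euclidean space, each of norm at most $b$, has norm above $s$ with probability at most $2e^{-s^2/(2kb^2)}$.
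\item[(F3)] (Marton) If $\pi$ is a product of $J$ distributions, then any $Q$ can be coupled with $\pi$ so that the expected Hamming distance is at most $\sqrt{J\,\KL(Q\|\pi)/2}$.
\item[(F4)] If $\gamma=\mathcal N(0,s^2I)$, then $\KL(Q\|\gamma)\ge\|\E_Qv\|^2/(2s^2)$. If $dQ/d\gamma$ is Lipschitz, then $\KL(Q\|\gamma)\le\frac{s^2}2\E_Q\|\nabla\log\frac{dQ}{d\gamma}\|^2$.
\end{enumerate}

\section{Algorithm}\label{sec:alg}
The algorithm has a Laplace version for pure privacy and a Gaussian version for approximate privacy. With $\ell=\log(4/\delta)$, their parameters are
\begin{align*}
\text{Laplace:}\quad&\kappa=\lceil k/r\rceil,& p&=n^{3/2}\sqrt{kr\log T}/\eps,& q&=nk\sqrt{\log T}/\eps,\\
\text{Gaussian:}\quad&\kappa=1,& p&=n^{3/2}\sqrt k\,\ell/\eps,& q&=k\sqrt{n\ell}/\eps.
\end{align*}
In both versions the target average regret is
\[
\alpha=(n^2/T)^{1/4}+(p/T)^{1/3}+(q/T)^{1/2}.
\]
If $\alpha>1/2$, we play a fixed point of $\D$. This is private and has regret at most $T$. So assume $\alpha\le1/2$, which implies $T\ge16n^2$ and $\alpha^2T\ge n\kappa$. Let $B$ be the least multiple of $n\kappa$ that is at least $\alpha^2T$, and let $N=\lfloor T/B\rfloor$. Then
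\begin{equation}\label{eq:params}
\max\Big\{\frac{n^2}{\alpha^2},\frac p\alpha,q\Big\}\le B\le2\alpha^2T,\qquad\frac1{4\alpha^2}\le N\le\frac1{\alpha^2}.
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{GroupPrivateBandit}}\label{alg}
\begin{algorithmic}[1]
\STATE Let $y_1$ be any point of $\D$.
\FOR{$j=1$ {\bfseries to} $N$}
\STATE Play a batch of $B$ rounds around $y_j$ and form the estimate $g_j$, as described below.
\STATE Obtain $y_{j+1}$ by $N$ conditional gradient steps for $\min_{x\in\D}\frac12\|x-y_1+\alpha\sum_{i\le j}g_i\|^2$.
\ENDFOR
\STATE Play $y_1$ in any remaining rounds.
\end{algorithmic}
\end{algorithm}

\emph{Gaussian estimate.} In each round of the batch, draw $u_t\sim\mathbb S$ and play $x_t=y_j+\alpha u_t$. Then draw $Z_j\sim\mathcal N(0,I)$ and set
\[
g_j=\frac n{\alpha B}\Big(\sum_tf_t(x_t)u_t+\sigma Z_j\Big),\qquad
\sigma=\frac{2\Gamma\sqrt{2\ell}}\eps,\qquad\Gamma=5\sqrt{2k\ell}+\frac{2k\alpha}n.
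\]

\emph{Laplace estimate.} Split the batch into $n$ equal segments, and each segment into blocks of $\kappa$ consecutive rounds. For segment $i$ draw one direction $u_i\sim\mathbb S$. In each of its rounds, draw a uniform sign $s_t$ and play $x_t=y_j+\alpha s_tu_i$. Set
\[
G_i=\sum_{\text{blocks }W\text{ of segment }i}\mathrm{clip}_\tau\Big(\sum_{t\in W}s_tf_t(x_t)\Big)+\mathrm{Lap}(\lambda),\qquad g_j=\frac n{\alpha B}\sum_{i=1}^nG_iu_i.
\]
Here $\mathrm{clip}_\tau$ is the projection onto $[-\tau,\tau]$, and
\[
\tau=C_1\sqrt{\log T}\,\big(\sqrt\kappa+\kappa\alpha/\sqrt n\big),\qquad\lambda=6r\tau/\eps,
\]
where $C_1$ is a large absolute constant.

The number of oracle calls is $N^2\le\alpha^{-4}\le T/n^2$. The next section proves the following bound.

\begin{lem}\label{lem:regret}
Both versions of Algorithm~\ref{alg} have expected regret $O(\alpha T)$.
\end{lem}

\section{Regret Analysis}
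Let $\nabla_j=\frac1B\sum_t\nabla\hat f_t(y_j)$, where the sum is over batch $j$. Note that $\|\nabla_j\|\le1$. Write $\E_j$ for expectation conditioned on the earlier batches.

\begin{lem}\label{lem:est}
Both estimates satisfy $\|\E_jg_j-\nabla_j\|=O(\alpha)$ and $\E_j\|g_j\|^2=O(1)$.
\end{lem}
\begin{proof}
The Gaussian estimate is unbiased by Lemma~\ref{lem:smooth}. Its summands are conditionally independent, so
\[
\E_j\|g_j\|^2\le1+\frac{4n^2}{\alpha^2B}+\frac{n^3\sigma^2}{\alpha^2B^2}.
\]
Since $n^{3/2}\sigma/\alpha=O(p/\alpha+q)$, this is $O(1)$ by~\eqref{eq:params}.

For the Laplace estimate, let $e_t(u)$ and $d_t(u)$ be the even and odd parts of $u\mapsto f_t(y_j+\alpha u)$. In segment $i$,
\[
s_tf_t(x_t)=s_te_t(u_i)+d_t(u_i).
\]
We have $|e_t|\le2$, and $d_t$ is $\alpha$-Lipschitz with mean zero on $\mathbb S$.

First ignore the clipping. Lemma~\ref{lem:smooth} gives $\E_j[d_t(u_i)u_i]=\frac\alpha n\nabla\hat f_t(y_j)$, so $g_j$ is unbiased. By (F1),
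\[
\E_jG_i^2\le\frac{4B}n+O\Big(\frac{B^2\alpha^2}{n^3}\Big)+2\lambda^2.
\]
The segments are conditionally independent, so
\[
\E_j\|g_j\|^2\le1+\frac{4n^2}{\alpha^2B}+O(1)+\frac{2n^3\lambda^2}{\alpha^2B^2}.
\]
As $r\kappa\le2k$, we have $n^{3/2}\lambda/\alpha=O(p/\alpha+q)$, and the bound is again $O(1)$.

Now apply Hoeffding's inequality to $\sum_{t\in W}s_te_t(u_i)$ and (F1) to $\sum_{t\in W}d_t(u_i)$. For large $C_1$, the probability that any block of the batch is clipped is at most $T^{-4}$. Clipping moves $g_j$ by at most $2n/\alpha\le2T$. It therefore changes the mean by at most $2T^{-3}=O(\alpha)$, and the root mean square norm by at most $2/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\hat y_j$ be the exact projection of $y_1-\alpha\sum_{i<j}g_i$ onto $\D$. After $N$ conditional gradient steps the objective gap is at most $2/N$~\cite{Jaggi}. By strong convexity, $\|y_j-\hat y_j\|\le2/\sqrt N\le4\alpha$.

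Let $x^*$ be the best fixed action. By Lemma~\ref{lem:smooth} and convexity, the regret against $x^*$ in batch $j$ is at most
\[
B\ip{\nabla_j}{y_j-x^*}+3\alpha B\le B\ip{\nabla_j}{\hat y_j-x^*}+7\alpha B.
\]
The standard bound for lazy projected gradient descent (see~\cite[Appendix B]{ENV}) is
\[
\sum_j\ip{g_j}{\hat y_j-x^*}\le\frac1{2\alpha}+\frac\alpha2\sum_j\|g_j\|^2.
\]
The point $\hat y_j$ is determined by the earlier batches. Lemma~\ref{lem:est} thus bounds the expected regret of all batches by $O(B/\alpha+\alpha NB)=O(\alpha T)$. The remaining rounds cost at most $B\le\alpha T$.
\end{proof}

\section{Privacy Analysis}\label{sec:priv}
We show privacy of the \emph{view}, which consists of all directions, signs and noisy sums. The actions are a function of the view.

\begin{lem}[Privacy with Laplace noise]\label{lem:lap}
The Laplace version is $(\eps,0)$-private for $(k,r)$-groups.
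\end{lem}
\begin{proof}
A $(k,r)$-group meets at most $k/\kappa+2r\le3r$ blocks. Fix a view, and hence all the actions. Changing the losses in the group changes each affected clipped sum by at most $2\tau$. The centers of the Laplace distributions therefore move by at most $6r\tau$ in total. The density of the view changes by a factor of at most $e^{6r\tau/\lambda}=e^\eps$.
\end{proof}

\begin{lem}[Privacy with Gaussian noise]\label{lem:gauss}
The Gaussian version is $(\eps,\delta)$-private for $(k,k)$-groups, and hence for $(k,r)$-groups.
\end{lem}
\begin{proof}
Fix $F,F'$ that differ in at most $k$ rounds, and run the algorithm on $F$. Let $\Delta_j=\sum_t(f_t-f'_t)(x_t)u_t$, summed over batch $j$, and let $Q=\sum_j\|\Delta_j\|^2$. The log-likelihood ratio of the view between $F$ and $F'$ is
\[
\mathcal L=\frac1\sigma\sum_j\ip{\Delta_j}{Z_j}+\frac Q{2\sigma^2}.
\]

The concatenation $(\Delta_1,\dots,\Delta_N)\in\R^{nN}$ is a sum of at most $k$ vectors, one for each round in which $F$ and $F'$ differ. Each has norm at most $4$. By Lemma~\ref{lem:smooth}, its mean given the past has norm at most $2\alpha/n\le1$. Subtracting these means and applying (F2) with $b=5$ gives $Q\le\Gamma^2$, except with probability $2e^{-\ell}=\delta/2$.

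Let $\nu=\sqrt{2\ell}/\Gamma$. Since $\Delta_j$ is determined before $Z_j$ is drawn, the variable $\exp(\nu\sum_j\ip{\Delta_j}{Z_j}-\nu^2Q/2)$ has mean one. By Markov's inequality, $\sum_j\ip{\Delta_j}{Z_j}\le\nu Q/2+\ell/\nu$, except with probability $\delta/4$. When both bounds hold,
\[
\mathcal L\le\frac{\Gamma\sqrt{2\ell}}\sigma+\frac{\Gamma^2}{2\sigma^2}\le\eps.
\]
So $\Pr[\mathcal L>\eps]\le\delta$, which implies the claim.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:regret}, \ref{lem:lap} and~\ref{lem:gauss} by substituting $p$ and $q$.

\section{Lower Bound}
By scaling, take $\D=\mathbb B$ and $L=6$. All actions then have norm at most $3$. Put $m=\lfloor n/2\rfloor$ and write actions as $(a,b)\in\R^m\times\R^m$, ignoring the last coordinate if $n$ is odd. In this section $N$, $B$ and $\alpha$ are parameters of the adversary.

\begin{lem}\label{lem:main}
There are absolute constants $c>0$ and $m_0$ for which the following holds. Let $m\ge m_0$, $1/c\le N\le m/2$, $NB\le\min\{T,cm^3\}$, $\alpha=1/(4\sqrt N)$ and $\delta\le T^{-2}$. An algorithm has worst-case expected regret at least $\alpha NB/5$ in each of these cases:
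\begin{enumerate}
\item[(a)] $B\le cm^2/\alpha^2$;
\item[(b)] it is $(\eps,\delta)$-private for $(k,1)$-groups and $B\le cm^{3/2}\sqrt k/(\alpha\eps)$;
\item[(c)] it is $(\eps,0)$-private for $(k,r)$-groups and $B\le cm^{3/2}\sqrt{kr}/(\alpha\eps)$;
\item[(d)] it is $(\eps,\delta)$-private for $(k,1)$-groups and $B\le c\sqrt m\,k/\eps$;
\item[(e)] it is $(\eps,0)$-private for $(k,1)$-groups and $B\le cmk/\eps$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $T$ is bounded by a constant, use one linear loss with a random sign, followed by zero losses. This gives regret $\Omega(1)$. So assume that $T$, and hence $n\ge T^{1/3}$, is large.

Let $\beta T$ be the minimum of $T$ and the largest of the three summands in the claimed bound. Then $\beta^{-2}\le\max\{1,\sqrt T/n\}\le\min\{\sqrt n,\sqrt T\}$. For a large constant $C_0$, choose
\[
N=\lceil C_0/\beta^2\rceil,\qquad B=\big\lfloor\min\{T,cm^3\}/N\big\rfloor.
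\]
Then $1/c\le N\le m/2$ and $NB=\Theta(T)$. Also $\alpha=\Theta(\beta)$, $\alpha\le\beta$ and $B\le\beta^2T/C_0$.

Each summand has one of the forms $\sqrt n\,T^{3/4}$, $p^{1/3}T^{2/3}$ or $\sqrt{qT}$, with $p$ and $q$ as in Section~\ref{sec:alg} but without logarithms. Depending on which is largest, $\beta^2T$ is at most $n^2/\alpha^2$, $p/\alpha$ or $q$. For $\Ra$ this puts us in case (a), (b) or (d), and for $\Rp$ in case (a), (c) or (e). Lemma~\ref{lem:main} gives regret $\Omega(\beta T)$.
\end{proof}

We now prove Lemma~\ref{lem:main}. Constants in $O(\cdot)$ do not depend on $c$. We fix $c$ small and then $m_0$ large. A quantity is \emph{negligible} if it is at most $m^{O(1)}e^{-\Omega(m)}$.

\subsection{The Hard Losses}
The first $NB$ rounds form $N$ phases of length $B$, and all later losses are zero. Cut each phase into $J=\lceil B/k\rceil$ windows of at most $k$ consecutive rounds. Let $\theta=10^{-4}$ and $s^2=(1-3\theta)/m$. Draw the following independently:
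\begin{itemize}
\item an $m\times m$ matrix $V$ with independent columns $v_i\sim\mathcal N(0,s^2I)$;
\item a uniformly random sequence of distinct indices $i_1,\dots,i_N\in\{1,\dots,m\}$;
\item a vector $z_W\sim\mathcal N(0,\theta I/m)$ for each window $W$;
\item an offset $\xi_t$ for each round, with density $\varphi(\xi)=2\sin^2(\pi\xi)$ on $[-1,0]$.
\end{itemize}
Extended by zero, $\varphi$ is continuously differentiable. Its score $\psi=-\varphi'/\varphi$ is injective on $(-1,0)$, and $\psi(\xi_t)$ has mean zero and variance $4\pi^2$.

Two truncations keep the losses admissible for every outcome. Let $V^{(i)}$ be obtained from $V$ by zeroing column $i$ and then projecting, in Frobenius norm, onto the matrices of operator norm at most $3$. For $w\in\R^m$, let $\bar w$ be its projection onto the ball of radius $\sqrt{1-\theta}$, and put
\[
\Lambda(w)=\big(\bar w,\sqrt{1-\|\bar w\|^2}\big)\in\R^{m+1}.
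\]
The map $\Lambda$ is $O(1)$-Lipschitz, and its values are unit vectors.

For a round $t$ in window $W$ of phase $j$, write $i=i_j$, $b'=b-V^{(i)}a$ and $u_t=\Lambda(v_i+z_W)$. The loss is $f_t=\phi_t+\xi_t$, where
\[
\phi_t(a,b)=\max\Big\{\|(b',0)-a_iu_t\|,\ \|b'\|+2|a_i|-3\alpha\Big\}-\frac{a_i}2.
\]
The first branch rewards the learner for knowing $v_i$. The second takes over when $|a_i|>3\alpha$, and so stops the learner from amplifying the signal.

Each $f_t$ is convex and $6$-Lipschitz. It vanishes somewhere in $\mathbb B$, since $f_t(0,0)\le0\le f_t(0,b)$ for any unit vector $b$.

Let $\G$ be the event that $\|V\|_{\rm op}<3$, that all columns have norm less than $1$, and that $\|v_{i_j}+z_W\|^2<1-\theta$ for every phase $j$ and every window $W$ in it. By Gaussian concentration, $\G$ fails with negligible probability. On $\G$ neither truncation is active.

\subsection{From Regret to Estimation}
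Fix a phase $j$, and write $i=i_j$ and $v=v_i$. Let $Y$ consist of all the indices, all columns of $V$ other than $v$, and the actions up to the end of phase $j$. Put $\mu=\E[v\mid Y]$.

\begin{lem}\label{lem:reduce}
If $\E\|\mu\|^2\le1/25$ in every phase, then the expected regret is at least $\alpha NB/5$.
\end{lem}
\begin{proof}
Let $t$ be a round in window $W$ of phase $j$. On $\G$ we have $\|u_t-(v,0)\|^2=\|z_W\|^2+1-\|v+z_W\|^2$. The right side has mean $3\theta$, so
\begin{equation}\label{eq:close}
\E\|u_t-(v,0)\|^2\le4\theta.
\end{equation}

\emph{The comparator.} On $\G$, let $a^*$ equal $\alpha$ in coordinates $i_1,\dots,i_N$ and zero elsewhere, and take $x^*=(a^*,Va^*)$. Its norm is at most $\sqrt{10}/4<1$. Off $\G$, take $x^*=0$. On $\G$, the point $x^*$ has $b'=\alpha v$, so the second branch is nonpositive and $\phi_t(x^*)=\alpha\|u_t-(v,0)\|-\alpha/2$. By~\eqref{eq:close}, $\E\phi_t(x^*)\le-0.45\alpha$.

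\emph{The learner.} The values of $a_i$ and $b'$ at $x_t$ are determined by $Y$. Let $\nu=\E[u_t\mid Y]$. The vector $\mathrm{sign}(a_i)(u_t-\nu)$ has conditional mean zero and norm at most $1+\|\nu\|$. Taking inner products with it gives
\[
\E\big[\|a_iu_t-(b',0)\|\mid Y\big]\ge\frac{|a_i|(1-\|\nu\|^2)}{1+\|\nu\|}=|a_i|(1-\|\nu\|).
\]
Hence $\E[\phi_t(x_t)\mid Y]\ge0$ whenever $\|\nu\|\le1/2$. At every point, $\phi_t\ge\max\{0,2|a_i|-3\alpha\}-|a_i|/2\ge-3\alpha/4$. By Markov's inequality and~\eqref{eq:close},
\[
\E\phi_t(x_t)\ge-3\alpha\,\E\|\nu\|^2\ge-3\alpha\big(2\E\|\mu\|^2+8\theta\big)\ge-\alpha/4.
\]
The offsets cancel in the regret, so each round contributes at least $\alpha/5$.
\end{proof}

The losses are drawn independently of the algorithm, so some fixed admissible sequence attains this regret. It remains to bound $\E\|\mu\|^2$.

\subsection{A Score Inequality}
Describe the algorithm by the conditional law of each action given the earlier actions and observations $o_t=f_t(x_t)$. Given $V$, the indices and the vectors $z_W$, the transcript through phase $j$ has density $\prod_t\varphi(o_t-\phi_t(x_t))$ with respect to a measure that depends only on the algorithm. For a fixed transcript this density is Lipschitz in $v$. Its logarithmic gradient in $v$ is
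\[
S=\sum_t\psi(\xi_t)\nabla_v\phi_t(x_t)=S_{\rm old}+S_{\rm new},
\]
where $S_{\rm old}$ covers the rounds before phase $j$ and $S_{\rm new}$ covers phase $j$. The summands are martingale differences.

Let $P$ be any orthogonal projection determined by $Y$, and put $X=P(v-\mu)$. Integrate by parts in $v$, holding the transcript and all other hidden variables fixed. This gives
\[
\E\operatorname{tr}P=s^{-2}\,\E\ip Xv-\E\ip XS.
\]
Now $\E\ip Xv=\E\|X\|^2\le\E\|v-\mu\|^2=ms^2-\E\|\mu\|^2$. In particular $\E\|X\|^2\le1$. Since $s^2\le1/m$,
\begin{equation}\label{eq:score}
\E\|\mu\|^2\le\frac{m-\E\operatorname{tr}P}m+\frac{(\E\|S_{\rm old}\|^2)^{1/2}+|\E\ip X{S_{\rm new}}|}m.
\end{equation}

We will also use that $\|X\|\le3$ except with negligible probability. Indeed, $\Pr[\|v\|>1]$ is negligible, and so is $\Pr[\|\mu\|>2]\le\E(\|v\|-1)_+$. The vector $X$ has bounded fourth moment, and all our scores have second moment $m^{O(1)}$. By H\"older's inequality, events of negligible probability therefore contribute negligibly to the inner products below.

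\medskip
\emph{Earlier phases reveal little.} Let $t$ precede phase $j$, and let $a_{t,i}$ be coordinate $i=i_j$ of the first half of $x_t$. Then $\|\nabla_v\phi_t(x_t)\|$ is at most $|a_{t,i}|$ on $\G$, and is always at most $3$. Given $i_1,\dots,i_{j-1}$ and $x_t$, the index $i_j$ is uniform over at least $m/2$ values. So $\E a_{t,i}^2\le18/m$, and
\begin{equation}\label{eq:old}
\E\|S_{\rm old}\|^2=O(NB/m)=O(cm^2).
\end{equation}

\emph{The current phase has a weak signal.} Let $t$ lie in window $W$ of phase $j$. If $|a_i|>3\alpha$, the second branch dominates and $\phi_t(x_t)$ does not depend on $v$. Hence we always have
\begin{equation}\label{eq:weak}
\|\nabla_v\phi_t(x_t)\|=O(\alpha).
\end{equation}
On $\G$, the square of the first branch equals $\|b'\|^2-2a_i\ip{b'}{v+z_W}+a_i^2$, which is at least $\theta\|b'\|^2$. Let $\hat b_t=b'/\|b'\|$, with $\hat b_t=0$ if $b'=0$. Differentiating shows that on $\G$,
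\begin{equation}\label{eq:dir}
\nabla_v\phi_t(x_t)=\gamma_t\hat b_t\qquad\text{for some }|\gamma_t|\le3\alpha/\sqrt\theta.
\end{equation}
The direction $\hat b_t$ is determined by $Y$. This is the purpose of the extra coordinate in $\Lambda$.

\subsection{Using Privacy}
The next lemma is where pure and approximate privacy differ. It is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:post}
Let $Z=(Z_1,\dots,Z_J)$ consist of independent centered random vectors, each with covariance at most $I$, of total dimension $d$. Let $Y$ be the output of a randomized map applied to $Z$, and let $\eps\le1$.
\begin{enumerate}
\item[(i)] If the map is $(\eps,\delta)$-private under changes of one $Z_l$, then $\E\|\E[Z\mid Y]\|\le2\eps\sqrt J+2\sqrt{\delta Jd}$.
\item[(ii)] If it is $(\eps,0)$-private under changes of any $r$ of them, then $\E\|\E[Z\mid Y]\|=O(1+\eps\sqrt J/r)$.
\end{enumerate}
\end{lem}

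\begin{proof}[Proof of Lemma~\ref{lem:main}]
We show that $\E\|\mu\|^2\le1/100+O(\sqrt c)$ in each case. For small $c$, Lemma~\ref{lem:reduce} then applies. By~\eqref{eq:score} and~\eqref{eq:old}, it suffices to find $P$ with $\operatorname{tr}P\ge0.99m$ and $|\E\ip X{S_{\rm new}}|=O(\sqrt c\,m)$.

\medskip
\emph{Case (a).} Take $P=I$. By~\eqref{eq:weak}, $\E\|S_{\rm new}\|^2=O(\alpha^2B)=O(cm^2)$. The Cauchy--Schwarz inequality finishes this case.

\medskip
\emph{Cases (b) and (c).} The matrix $\sum_t\hat b_t\hat b_t^\top$, summed over phase $j$, has trace at most $B$. Let $P$ project onto the span of its eigenvectors with eigenvalue at most $100B/m$. Then $\operatorname{tr}P\ge0.99m$.

Define $h\in\R^B$ by $h_t=\ip X{\nabla_v\phi_t(x_t)}$. By~\eqref{eq:dir}, on $\G$ we have
\[
\|h\|^2=O(\alpha^2)\sum_t\ip X{\hat b_t}^2=O(\alpha^2B/m)\,\|X\|^2.
\]
Let $M\in\R^B$ be the conditional mean of the scores $\psi(\xi_t)$ of phase $j$, given $Y$ and all hidden variables other than the offsets of this phase. The vector $h$ is a function of what we condition on. Therefore
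\[
|\E\ip X{S_{\rm new}}|=|\E\ip hM|\le O\big(\alpha\sqrt{B/m}\big)\,\E\|M\|+\text{negligible}.
\]

We bound $\E\|M\|$ by Lemma~\ref{lem:post}, with those other hidden variables fixed and with $Z_l$ listing the values $\psi(\xi_t)/(2\pi)$ in a block of rounds. In case (b) the blocks are the windows. Since $\delta JB\le1$, part (i) gives
\[
\E\|M\|=O\big(1+\eps\sqrt{B/k}\big).
\]
In case (c), use blocks of $\lfloor k/r\rfloor$ consecutive rounds, the last possibly shorter. Any $r$ of them form a $(k,r)$-group, and there are at most $1+2Br/k$ of them. Part (ii) gives
\[
\E\|M\|=O\big(1+\eps\sqrt{B/(kr)}\big).
\]
In either case, the assumed bound on $B$ and $B\le cm^3$ yield $|\E\ip X{S_{\rm new}}|=O(\sqrt c\,m)$.

\medskip
\emph{Case (d).} Take $P=I$. Repeat the integration by parts, but for the windows of phase $j$ hold $v+z_W$ fixed instead of $z_W$. The losses of phase $j$ then do not vary with $v$, while the Gaussian densities of the $z_W$ do. We obtain~\eqref{eq:score} with $S_{\rm new}$ replaced by $\frac m\theta\sum_Wz_W$.

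Changing $z_W$ changes only the losses in $W$. For each window, fix all other hidden variables and apply Lemma~\ref{lem:post}(i) to the single vector $\sqrt{m/\theta}\,z_W$. Summing over the $J\le\min\{B,1+B/k\}$ windows gives, up to a negligible term,
\[
\Big|\E\Big\langle X,\frac m\theta\sum_Wz_W\Big\rangle\Big|
=O\big(\sqrt m\,J(\eps+\sqrt{\delta m})\big)
=O\Big(\sqrt m+\frac{\sqrt m\,\eps B}k+\frac{mB}T\Big).
\]
This is $O(cm)$, because $B/T\le1/N\le c$.

\medskip
\emph{Case (e).} Here we bound $\E\|\mu\|^2$ through mutual information. Let $H$ consist of the indices, the columns other than $v$, the vectors $z_W$ of earlier phases, and the transcript before phase $j$. The logarithmic gradient of the likelihood of $H$ in $v$ is $S_{\rm old}$. By (F4) and~\eqref{eq:old},
\[
I(v;H)\le\tfrac{s^2}2\,\E\|S_{\rm old}\|^2=O(cm).
\]

Let $A$ be the actions of phase $j$. Let $Q(\cdot\mid H)$ be the law they would have, after the same earlier transcript, if all losses in the phase were zero. Fix the losses and zero out the $J$ windows one at a time. By pure privacy, the joint law of the earlier actions and $A$ changes by a factor of at most $e^{\eps J}$. The law of the earlier actions does not change. So, almost surely, the conditional law of $A$ is at most $e^{\eps J}Q(\cdot\mid H)$. This remains true after averaging over the losses given $(H,v)$, and hence
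\[
I(v;A\mid H)\le\eps J\le1+cm.
\]
Since $Y$ is a function of $(H,A)$, the first part of (F4) gives $\E\|\mu\|^2\le2s^2I(v;H,A)=O(c)$.
\end{proof}

\section{Discussion and Open Problems}
The randomness that a bandit learner needs for exploration also reduces the influence of a group of losses. Approximate privacy can use this for every group. Pure privacy can use it only to the extent that the group is contiguous in time, and Theorem~\ref{thm:lower} shows that this limitation applies to all algorithms.

Several questions remain. Our upper bounds hold for every horizon, but we prove them optimal only for $T\le n^3$. Some such restriction is needed, since $\sqrt n\,T^{3/4}$ is no longer the non-private rate when $T\gg n^4$. We do not know whether second-order methods admit a similar square-root dependence on $k$. We have also left open the logarithmic factors, and regret against adversaries that adapt to past actions.

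\appendix
\section{Posterior Means of Private Inputs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:post}(i)]
This is the usual resampling step of a fingerprinting proof. Let $h(Y)=(h_1,\dots,h_J)$ be the unit vector in the direction of $\E[Z\mid Y]$, or zero if that vector vanishes. Then
\[
\E\|\E[Z\mid Y]\|=\sum_l\E\ip{h_l(Y)}{Z_l}.
\]
Fix $l$, and let $Y'$ be the output when $Z_l$ is replaced by an independent copy. Let $\rho$ and $\rho'$ be the densities of $(Z_l,Y)$ and $(Z_l,Y')$ with respect to a common measure. Put
\[
\omega=(\rho-e^\eps\rho')_++(\rho'-e^\eps\rho)_+.
\]
Privacy gives $\int\omega\le2\delta$. We also have $\omega\le\rho+\rho'$, and $|\rho-\rho'|\le2\eps\rho'+\omega$ because $e^\eps-1\le2\eps$.

Consider $w(z,y)=\ip{h_l(y)}z$, which satisfies $|w|\le\|z\|$. Under $\rho'$ its arguments are independent, so it has mean zero and second moment at most $\E\|h_l\|^2$. Let $d_l$ be the dimension of $Z_l$. By Cauchy--Schwarz,
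\[
\int w\rho\le2\eps\int|w|\rho'+\int|w|\omega\le2\eps\sqrt{\E\|h_l\|^2}+\sqrt{2\delta\cdot2d_l}.
\]
Sum over $l$, using $\sum_l\|h_l\|^2\le1$ and $\sum_ld_l=d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}(ii)]
Approximate each $Z_l$ in $L^2$ by its conditional expectation on a finite partition. This preserves independence, centering and the covariance bound. The induced map from the approximations to $Y$ is still private, as one sees by coupling the unchanged coordinates identically. We may therefore assume that $Z$ takes finitely many values.

Let $\pi$ be the law of $Z$, let $Q$ be its posterior given $Y=y$, and put $g=\log(Q/\pi)$. For almost every $y$, privacy gives
\[
|g(z)-g(z')|\le\eps\lceil d_H(z,z')/r\rceil
\]
for all $z,z'$, where $d_H$ counts the indices $l$ with $z_l\ne z'_l$. Let $K=\KL(Q\|\pi)=\E_Qg$. Since $\E_\pi g\le0$, the coupling from (F3) yields
\[
K\le\E_Qg-\E_\pi g\le\eps+\frac\eps r\sqrt{JK/2},\qquad\text{so}\qquad K\le2\eps+\frac{\eps^2J}{2r^2}.
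\]

Let $Q_l$ and $\pi_l$ be the marginals. Privacy under a change of one coordinate gives $Q_l/\pi_l\le e^\eps\le e$. For $0\le x\le e$ we have $(x-1)^2\le2e(x\log x-x+1)$. Hence $\chi^2(Q_l\|\pi_l)\le2e\,\KL(Q_l\|\pi_l)$. The covariance bound and Cauchy--Schwarz give $\|\E_QZ_l\|^2\le\chi^2(Q_l\|\pi_l)$. Finally, $\sum_l\KL(Q_l\|\pi_l)\le K$ because $\pi$ is a product. Thus
\[
\|\E_QZ\|^2\le2eK=O(1+\eps^2J/r^2).\qedhere
\]
\end{proof}

\end{document}
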